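# Finite Differences on Chebyshev Grids: A Maximum Principle Determines the Precision-Conditioning Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed models that store function values on a Chebyshev grid can compute derivatives with stencils of any width, from three points to the full spectral rule. Narrow stencils have been proposed as a way to trade precision for conditioning. We determine this tradeoff for the first derivative. The spectral least-squares system has condition number of order $N^2$, whereas the centered $(2k+1)$-point system has condition number of exact order
$$N^{\beta_k+1/2},\qquad \beta_k=\frac{k\,4^k}{4^k-\binom{2k}{k}}=2,\ \tfrac{16}{5},\ \tfrac{48}{11},\ \dots$$
No reweighting of the loss improves this order. For $k\ge2$, with stencils truncated at the boundary, the minimizer converges with the fractional order $2k+2-\beta_k$ instead of $2k$. Stencils of half-width $\alpha N$, $0<\alpha<1$, are exponentially ill-conditioned, and we compute the rate. Adding one node on the inflow side of a fixed stencil restores condition number $N^2$ and removes the loss of order. These results come from a maximum principle that holds for two-sided interpolatory finite differences of every width on every grid.

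## 1 Introduction

The accuracy that physics-informed training can reach depends on how the solution is represented and on the conditioning of the loss. Liu et al. [1] separate the two effects with the Barycentric Weight Layer (BWLer), whose explicit form has the values at Chebyshev nodes as its parameters. They compute time derivatives either spectrally or with Fornberg's finite differences [2], and they treat the stencil width as a tuning parameter. In their account, three-point stencils reduce the condition number of a first derivative from $O(N^2)$ to $O(N)$ at the price of a bias. Their error bound leaves the condition number as an unknown function of $N$.

We ask: *(i) how does the condition number depend on the stencil width, and (ii) how much precision does a given width deliver?* Both questions require bounds on the inverse of a high-order difference matrix, boundary rows included, on a grid whose cell sizes differ by a factor of order $N$. We make three contributions.

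- **We prove a maximum principle for finite differences of every order.** After a change of signs and a bidiagonal row operation, the differentiation matrix acts on increments as an M-matrix. No assumption on the grid is needed (Theorem 3.1).
- **We determine the conditioning of narrow and wide centered stencils.** The condition number is larger than the spectral one in both regimes, and it is not monotone in the width. For narrow stencils we also find the exact order of convergence (Theorems 4.1 and 4.2).
- **We give a remedy.** One extra node per stencil yields arbitrarily high order with condition number of order $N^2$ (Theorem 5.1).

## 2 Background

This section fixes notation. Related work is discussed in Appendix A, and the theorems are proved in Appendix B.

### 2.1 Interpolatory finite differences

Let $x_0<\dots<x_N$ with $N\ge2$. Cell $m$ is $[x_{m-1},x_m]$ and has length $h_m$. We put $h_0=h_1$ and $\Delta_mu=u_m-u_{m-1}$.

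**Definition 2.1.** Stencils $S_i=\{l_i,\dots,r_i\}$, $0\le i\le N$, are *sliding* if $l_i$ and $r_i$ are nondecreasing and $S_i$ contains $i$ and its neighbors in the grid. The associated matrix $D$ is defined by letting $(Du)_i$ be the derivative at $x_i$ of the polynomial that interpolates $u$ on $S_i$.

With $\omega_S(x)=\prod_{j\in S}(x-x_j)$, the entries in row $i$ are
$$D_{ij}=\frac{\omega_{S_i}'(x_i)}{\omega_{S_i}'(x_j)(x_i-x_j)}\quad(j\in S_i\setminus\{i\}),\qquad D_{ii}=\sum_{j\in S_i\setminus\{i\}}\frac1{x_i-x_j}.\tag{1}$$
The *centered* stencils of [1, Appendix B.1.3] are $S_i=[i-k,i+k]\cap[0,N]$. Taking $k=N$ gives spectral differentiation.

The Chebyshev–Gauss–Lobatto (CGL) grid is $x_j=-\cos(j\pi/N)$. With $d_j=1+\min(j,N-j)$, it satisfies
$$h_j\asymp d_j/N^2,\qquad |x_i-x_j|\gtrsim|i-j|\,h_i.\tag{2}$$
Implied constants never depend on $N$ or on grid indices.

### 2.2 The physics-informed loss

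To recover a function $v$ from $v'$ and $v(-1)$, explicit BWLer with nodal collocation minimizes
$$\mathcal L(u)=\frac1{N+1}\sum_{i=0}^N\big((Du)_i-v'(x_i)\big)^2+\lambda\,(u_0-v(-1))^2\tag{3}$$
on the CGL grid, with $\lambda>0$ fixed. Let $A$ be $D$ with the row $\sqrt{\lambda(N+1)}\,(1,0,\dots,0)$ appended, and let $\kappa=\sigma_{\max}(A)/\sigma_{\min}(A)$. The Hessian of (3) has condition number $\kappa^2$. We write $\mathrm{err}=\max_i|\hat u_i-v(x_i)|$ for the error of the minimizer $\hat u$.

Spectral differentiation has $\kappa\asymp N^2$. Indeed, its entries [3] satisfy $|D_{00}|\asymp N^2$, $|D_{ii}|\lesssim1/h_i$ and $|D_{ij}|\le2/|x_i-x_j|$, so (2) and the Frobenius norm give $\sigma_{\max}\asymp N^2$. For the interpolant $p$ of $u$, Gauss–Lobatto quadrature integrates $p'^2/\sqrt{1-x^2}$ exactly. Hence $\|u-u_0\|_\infty\le\int|p'|\lesssim N^{-1/2}\|Du\|_2$. Together with the constant test vector, this gives $\sigma_{\min}\asymp1$.

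## 3 Finite differences obey a maximum principle

High-order weights alternate in sign, so $D$ itself is not monotone. The structure appears in the variables $y_m=(-1)^m\Delta_mu$.

**Theorem 3.1** (Maximum principle, informal). *Take any grid and any sliding stencils. There are explicit weights $\rho_i>0$ such that*
$$y\longmapsto\Big((-1)^i\big(\rho_i(Du)_i+\rho_{i-1}(Du)_{i-1}\big)\Big)_{i=1}^N$$
*has nonpositive off-diagonal entries and nonnegative column sums. The kernel of $D$ consists of the constants, even after row $0$ is deleted. There is a sawtooth vector $\zeta$, with strictly alternating increments, such that $(D\zeta)_i=0$ for all $0<i<N$.*

Theorem B.2 is the formal statement. For centered three-point stencils, one checks directly that $\Delta_m\zeta=(-1)^mh_m^2$. For half-width $k$ on a smoothly graded grid, we prove $|\Delta_m\zeta|\asymp h_m^{\beta_k}$. The loss detects $\zeta$ only at the two endpoints, where the CGL cells, and therefore the oscillations of $\zeta$, are smallest.

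## 4 Centered stencils lose both conditioning and precision

### 4.1 Narrow stencils have fractional exponents

**Theorem 4.1.** *Fix $k\ge1$ and use centered stencils on the CGL grid. As $N\to\infty$:*

*(a) $\sigma_{\max}\asymp N^2$, $\sigma_{\min}\asymp N^{3/2-\beta_k}$ and $\kappa\asymp N^{\beta_k+1/2}$. The lower bound on $\kappa$ holds uniformly over all positive reweightings of the rows of $A$.*

*(b) For $v\in C^{2k+1}[-1,1]$, we have $\mathrm{err}\lesssim N^{-(2k+2-\beta_k)}$. If $k\ge2$ and $|v^{(k+1)}(-1)|\ne|v^{(k+1)}(1)|$, as for $v=e^x$, then $\mathrm{err}\asymp N^{-(2k+2-\beta_k)}$.*

Since $\beta_k=k+\sqrt{k/\pi}+O(1)$, high-order schemes lose about half their nominal order. Every row has truncation error $O(N^{-2k})$, so the solution error exceeds the truncation error by a factor $N^{\beta_k-2}$. A bias estimate that passes from residuals to errors through the Lebesgue constant alone, as in [1, Appendix D.2], therefore needs an additional stability factor.

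The proof of (a) also covers any other sliding choice of the first and last $k$ stencils, such as full-width one-sided stencils. Part (b) concerns the truncated stencils of [1].

### 4.2 Wide stencils are exponentially ill-conditioned

Write $\langle\xi\rangle=\sin(\pi\xi/2)$ and $\theta_*=\min\{\alpha,\frac23(1-\alpha)\}$, and define
$$\Phi(\alpha)=\int_0^{\theta_*}\log\frac{\langle\alpha+\theta_*+\xi\rangle}{\langle\alpha+\theta_*-\xi\rangle}\,d\xi,\qquad \Psi(\alpha)=\int_{\max(\alpha,1-\alpha)}^1\log\frac{\langle\xi\rangle}{\langle\alpha\rangle}\,d\xi.$$

**Theorem 4.2.** *Fix $0<\alpha<1$ and use centered stencils with $k=\lfloor\alpha N\rfloor$ on the CGL grid. Then*
$$\log\kappa=\underbrace{N\Phi(\alpha)}_{\text{large weights}}+\underbrace{N\Psi(\alpha)}_{\text{sawtooth}}+O(\sqrt N\log N).$$
*Up to the stated error, the two terms are $\log\sigma_{\max}$ and $-\log\sigma_{\min}$.*

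Both rates are positive on $(0,1)$ and tend to zero at its ends. For $\alpha=1/4$ they are about $0.104$ and $0.234$, so $\kappa^{1/N}$ tends to about $1.40$. As the stencil widens, the condition number thus passes from polynomial to exponential size before it returns to $N^2$.

**Convection.** The lower bounds on $\kappa$ in Theorems 4.1(a) and 4.2 also hold for the nodal convection loss of [1], which uses Fourier nodes in space and CGL nodes in time. On vectors that are constant in space, its quadratic part is that of (3). Restricting to a subspace cannot increase the ratio of extreme Rayleigh quotients.

## 5 One extra node restores stability

Call $S_i=[i-k-1,i+k]\cap[0,N]$ the *biased* stencils.

**Theorem 5.1.** *Fix $k\ge1$ and $V<\infty$. On every grid with $\sum_m\log^2(h_{m+1}/h_m)\le V$, the biased stencils satisfy*
$$\sum_{m=1}^N|\Delta_mu|\le C_{k,V}\sum_{i=1}^Nh_i|(Du)_i|\qquad\text{for all }u.$$
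*On the CGL grid they have $\kappa\asymp N^2$, and $\mathrm{err}\lesssim N^{-2k-1/2}$ for $v\in C^{2k+2}[-1,1]$.*

| Stencil | $\kappa$ | Error for $v=e^x$ |
|---|---|---|
| Centered, 3 points | $\Theta(N^{5/2})$ | $O(N^{-2})$ |
| Centered, 5 points | $\Theta(N^{37/10})$ | $\Theta(N^{-14/5})$ |
| Centered, 7 points | $\Theta(N^{107/22})$ | $\Theta(N^{-40/11})$ |
| Biased, $2k+2$ points | $\Theta(N^2)$ | $O(N^{-2k-1/2})$ |
| Spectral | $\Theta(N^2)$ | exponentially small |

*Table 1: Conditioning and precision of (3) on the CGL grid.*

## 6 Conclusion

**Discussion.** On the CGL grid, centered finite differences of fixed width are asymptotically worse than spectral differentiation in both precision and conditioning. This is compatible with the faster early training that [1] observes for narrow stencils. The admissible step size depends only on $\sigma_{\max}$, and the initial error need not have a large sawtooth component. When a sparse derivative is wanted, biased stencils provide one with the spectral order of conditioning.

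**Limitations.** We treat first derivatives, the case in which the experiments of [1] use finite differences. The two-sided estimates concern the model loss (3), and only the lower bounds on $\kappa$ are transferred to convection. Constants in Theorems 4.1 and 5.1 depend on $k$, and the regime $1\ll k\ll N$ is not covered. We report no numerical experiments.

## A Related work

### A.1 Stability on nonuniform grids

The closest stability theorem we know is due to Söderlind, Fekete and Faragó [4], who also factor the scheme through its increments. They prove zero-stability of strongly stable multistep methods when all step ratios are $1+O(1/N)$. This excludes CGL grids, whose first step ratio tends to $3$. It also excludes centered formulas, which have a parasitic root at $-1$.

Solving initial value problems globally with two-sided formulas is the idea of boundary value methods [5]. The benefit of a small upwind bias is classical on uniform grids [5, 6]. What Theorem 5.1 adds is a stability proof for every order on strongly graded grids, including the boundary rows.

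Parasitic sawtooth waves and their behavior on irregular grids are studied in [7, 8]. Veldman and Rinzema [9] show that the three-point Lagrange formula can behave badly on stretched grids. Viswanath [10] analyzes rounding errors in applying difference formulas, which concerns $D$ and not its inverse. To our knowledge, the exponents $\beta_k$ for $k\ge2$, the fractional convergence orders, and the rates $\Phi$ and $\Psi$ are new.

### A.2 Nullspace consistency and monotonicity

The property that $\ker D$ contains only constants is called nullspace consistency [11]. For summation-by-parts operators, the inverse formulas of [12] rest on an invertibility assumption that is verified there for interior orders two and four. The construction in [13] addresses it through additional design conditions. Theorem B.2 proves it for all sliding interpolatory operators on all grids.

M-matrix factorizations are known for particular high-order Laplacians; see [14]. Comparing interpolants on shifted stencils one divided difference at a time is the technique behind the ENO sign property [15]. Our passage from $y$ to $|y|$ is the standard discrete form of Kato's inequality.

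## B Theory

### B.1 Formal statement and proof of Theorem 3.1

Let $H_m$ be the unit step that jumps at the midpoint of cell $m$. For a multiset $T$ of at least two nodes, $q$ of which lie to the right of the jump, put
$$J_m(T)=(-1)^{q-1}H_m[T],$$
where brackets denote the divided difference. We write $T+i$ and $T-i$ for adding and removing one copy of node $i$.

**Lemma B.1.** *$J_m(T)>0$ if $T$ has nodes on both sides of the jump, and $J_m(T)=0$ otherwise.*

*Proof.* The second claim and the case $|T|=2$ are immediate. Otherwise choose $l,r\in T$ to the left and right of the jump. The divided-difference recurrence gives $(x_r-x_l)J_m(T)=J_m(T-l)+J_m(T-r)$, and induction applies. ∎

For a contiguous stencil $S\ni i$, put $a^S_{im}=|\omega_S'(x_i)|\,J_m(S+i)$. By the interpolation error formula, the interpolant of $H_m$ on $S$ has derivative $-\omega'_S(x_i)H_m[S+i]$ at $x_i$. If $r=\max S$, then $\omega_S'(x_i)$ has sign $(-1)^{r-i}$. The derivative therefore equals
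$$(-1)^{i+m}a^S_{im}\quad(m\le i),\qquad -(-1)^{i+m}a^S_{im}\quad(m>i).\tag{4}$$

Write $a_{im}=a_{im}^{S_i}$ and $y_m=(-1)^m\Delta_mu$. Since $u=u_0+\sum_m\Delta_mu\,H_m$ on the nodes,
$$(-1)^i(Du)_i=(Fy)_i:=\sum_{m\le i}a_{im}y_m-\sum_{m>i}a_{im}y_m.$$
Put $\rho_0=1$, and for $i\ge1$ define
$$t_i=\left|\frac{\omega_{S_i}'(x_i)}{\omega_{S_i}'(x_{i-1})}\right|,\qquad\rho_i=\frac{\rho_{i-1}}{t_i},\qquad b_{im}=h_i|\omega_{S_i}'(x_i)|\,J_m\big(S_i+(i-1)+i\big).$$
Both $a_{im}$ and $b_{im}$ are positive when $m-1,m\in S_i$, and zero otherwise.

**Theorem B.2** (Maximum principle). *For every grid and all sliding stencils, the following hold.*

*(i) For $1\le i\le N$,*
$$a_{im}\ge t_ia_{i-1,m}+b_{im}\quad(m>i),\qquad a_{im}\le t_ia_{i-1,m}-b_{im}\quad(m<i).$$

*(ii) For all $y$ and $1\le i\le N$, with $|y|$ taken entrywise,*
$$(F|y|)_i\le2\sum_{n=1}^it_{n+1}\cdots t_i\,|(Fy)_n|.$$
*The same holds for any positive numbers $t_i$ that satisfy (i) with $b=0$.*

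*(iii) If $(Du)_i=0$ for $1\le i\le N$, then $u$ is constant.*

*(iv) There is $y^*>0$ with $(Fy^*)_i=0$ for $0<i<N$. For all $1\le i,m\le N$ with $m\neq i$,*
$$(a_{ii}+t_ia_{i-1,i})\,y_i^*\ge|a_{im}-t_ia_{i-1,m}|\,y_m^*.$$

*Proof.* **1. Moving the stencil.** Enlarge $S=\{l,\dots,r\}\ni j$ by one adjacent node to get $S'$. By Newton's formula, the derivative at $x_j$ of the interpolant of $H_m$ changes by $H_m[S']\,\omega_S'(x_j)$. By Lemma B.1 this change, if nonzero, has sign $-(-1)^{j+m}$ when the new node is $r+1$, and sign $(-1)^{j+m}$ when it is $l-1$. Comparing with (4) gives:

> (∗) Moving either end of $S$ to the right weakly increases $a^S_{jm}$ for $m>j$ and weakly decreases it for $m\le j$.

**2. Moving the evaluation point.** For $S=S_i$, we have
$$H_m[S+i]-H_m[S+(i-1)]=h_iH_m[S+(i-1)+i].$$
If $m>i$, the three multisets have the same number of nodes to the right of the jump. If $m<i$, the last has one more. Thus $a_{im}-t_ia^{S_i}_{i-1,m}$ equals $b_{im}$ for $m>i$ and $-b_{im}$ for $m<i$. Applying (∗) with $j=i-1$ to pass from $S_{i-1}$ to $S_i$ proves (i).

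**3. Absolute values.** Define the $N\times N$ matrix $M_{im}=\rho_iF_{im}-\rho_{i-1}F_{i-1,m}$. Its diagonal is positive, and by (i) its other entries are nonpositive. Its column sums are $\rho_Na_{Nm}+a_{0m}\ge0$. The sign pattern gives $M|y|\le|My|$, so
$$\rho_n(F|y|)_n-\rho_{n-1}(F|y|)_{n-1}\le\rho_n|(Fy)_n|+\rho_{n-1}|(Fy)_{n-1}|.$$
Row $1$ of $F$ has the same sign pattern, so $(F|y|)_1\le|(Fy)_1|$. Summing over $2\le n\le i$ proves (ii).

In case (iii), part (ii) gives $a_{ii}|y_i|\le\sum_{m>i}a_{im}|y_m|$ for $i\ge1$. Downward induction from $i=N$ yields $y=0$.

**4. The sawtooth.** Form $M^\circ$ as we formed $M$, but with rows $0$ and $N$ of $F$ replaced by zero. Then $M^\circ\le M$ entrywise, and $M^\circ$ has zero column sums.

We have $M_{i,i+1}<0$ because $b_{i,i+1}>0$. We have $M_{i,i-1}<0$ because either $b_{i,i-1}>0$ or $a_{i,i-1}=0<a_{i-1,i-1}$. For small $\varepsilon>0$, the matrix $I-\varepsilon M^\circ$ is therefore column-stochastic and irreducible. Its positive fixed vector $y^*$ satisfies $M^\circ y^*=0$, which means $(Fy^*)_i=0$ for $0<i<N$. Finally, $My^*\ge0$ gives the inequality in (iv). ∎

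The sawtooth of Theorem 3.1 is given by $\zeta_0=0$ and $\Delta_m\zeta=(-1)^my_m^*$.

### B.2 Proof of Theorem 4.1

Put $\eta_m=\log(h_{m+1}/h_m)$ for $1\le m<N$. Call a grid *$V$-regular* if
$$\sum_m\eta_m^2+\sum_m|\eta_{m+1}-\eta_m|\le V.$$
The CGL grid has $h_m=2\sin\frac\pi{2N}\sin\frac{(2m-1)\pi}{2N}$, so $\eta_m=O(d_m^{-1})$ and $\eta_{m+1}-\eta_m=O(d_m^{-2})$. It is therefore $V$-regular for an absolute constant $V$.

We use two facts about stencils of bounded width. Both need only $\sum\eta_m^2\le V$.

- **Compactness.** Scale-invariant local quantities, such as $h_ia_{im}$, $h_ib_{im}$ and $t_i$, are given by finitely many smooth functions of boundedly many $\eta_n\in[-\sqrt V,\sqrt V]$. Those that are positive on every grid are $\asymp1$.
- **Near-uniformity.** For any fixed tolerance, these quantities are within that tolerance of their interior uniform-grid values at all but $O(1)$ indices.

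**Proposition B.3.** *Let $\beta=\beta_k$ and $N>4k$. For centered stencils on a $V$-regular grid, with constants depending only on $k$ and $V$,*
$$|\Delta_mu|\lesssim h_m^\beta\sum_{i=1}^Nh_i^{1-\beta}|(Du)_i|.\tag{5}$$
*Moreover, $y^*$ can be scaled so that $y_m^*\asymp h_m^\beta$.*

*Proof.* Set $G_{im}=h_i^{1-\beta}F_{im}h_m^\beta$. Let $\epsilon_i=\sum_{|n-i|\le k}(\eta_n^2+|\eta_{n+1}-\eta_n|)$, omitting undefined terms. Then $\sum_i\epsilon_i\lesssim1$.

**1. The exponent.** We claim that
$$\sum_mG_{im}=O(\epsilon_i)\qquad(k\le i\le N-k).\tag{6}$$
Replacing each $\eta_n$ in the stencil by $\eta=\eta_i$ changes the sum by $O(\epsilon_i)$. So consider the grid $x_j=(e^{\eta j}-1)/\eta$, $|j|\le k$, indexed from the center of the stencil. The vector $u_j=(-1)^je^{\beta\eta j}$ has $y_m$ proportional to $h_m^\beta$, with a factor $\asymp1$. It suffices to show $(Du)_0=O(\eta^2)$.

We have $x_j-x_n=(j-n)e^{\eta(j+n)/2}(1+O(\eta^2))$. Substituting in (1) gives, for $j\ne0$,
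$$D_{0j}=-(-1)^j\frac{c_j}j\,e^{-k\eta j}+O(\eta^2),\qquad c_j=\binom{2k}{k+j}\Big/\binom{2k}k.$$
Put $B=4^k/\binom{2k}k$. Then $\sum_{j\ne0}c_j=B-1$ and $\sum_{j\ne0}(-1)^jc_j=-1$. In the expansion below, the terms of order zero cancel because $c_j=c_{-j}$:
$$(Du)_0=\sum_{j\ne0}D_{0j}(u_j-1)=-\eta\big[(\beta-k)(B-1)-k\big]+O(\eta^2).$$
The bracket vanishes exactly when $\beta=kB/(B-1)=\beta_k$. This proves (6).

**2. An almost conserved quantity.** For $k\le i\le N-k$ and $|j|<k$, put
$$P_{ij}=\sum_{n\le j}G_{i,i+n}\quad(j\le0),\qquad P_{ij}=-\sum_{n>j}G_{i,i+n}\quad(j>0).$$
Let $\tilde P_{ij}=P_{ij}$, except that $\tilde P_{i0}=-\sum_{n>0}G_{i,i+n}$. All these numbers are positive and $\asymp1$. Comparing coefficients shows that
$$(Gz)_i=\sum_{|j|<k}\big(P_{ij}z_{i+j}-\tilde P_{ij}z_{i+1+j}\big).$$
By (6) and smoothness, $\tilde P_{ij}=P_{i+1,j}+O(\epsilon_i)$. For $z\ge0$, the quantity $E_i=\sum_{|j|<k}P_{ij}z_{i+j}$ therefore satisfies
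$$E_i=(Gz)_i+e^{O(\epsilon_i)}E_{i+1}\qquad(k\le i<N-k).\tag{7}$$

**3. Nonnegative vectors.** Let $z\ge0$ and $Q=\sum_{i\ge1}(Gz)_i^+$, where $+$ denotes the positive part. The sign pattern of $G$ gives
$$z_i\lesssim(Gz)_i^++\sum_{i<m\le\min(i+2k,N)}z_m\qquad(1\le i\le N).$$
Using this $2k$ times, starting at $i=N$, gives $z_m\lesssim Q$ for $m>N-2k$. Thus $E_{N-k}\lesssim Q$. By (7), every $E_i\lesssim Q$, and hence $\max_mz_m\lesssim Q$.

**4. General vectors.** Take $z_m=h_m^{-\beta}|y_m|$. Theorem B.2(ii) gives
$$(Gz)_i\le2\sum_{n=1}^i\Big(\prod_{j=n+1}^it_j\,(h_j/h_{j-1})^{1-\beta}\Big)h_n^{1-\beta}|(Du)_n|.$$
In the interior of a uniform grid, each factor equals $k!^2/((k-1)!(k+1)!)=k/(k+1)$. On our grid the factors are bounded, and all but $O(1)$ of them are at most $(2k+1)/(2k+2)$. The products therefore decay geometrically in $i-n$. So $Q\lesssim\sum_{n\ge1}h_n^{1-\beta}|(Du)_n|$, and Step 3 proves (5).

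**5. The sawtooth.** For $z_m=h_m^{-\beta}y_m^*$, equation (7) gives $E_i\asymp E_k$. Since $M_{i,i\pm1}<0$ on every grid, Theorem B.2(iv) and compactness give $z_m\asymp z_{m+1}$. All the $z_m$ are therefore comparable. ∎

*Proof of Theorem 4.1(a).* The matrix $D$ is banded, its entries are $O(N^2)$, and $|D_{00}|\asymp|D_{NN}|\asymp N^2$. Hence $\sigma_{\max}\asymp N^2$.

**1. Upper bound on $\sigma_{\min}$.** By Proposition B.3 and (2),
$$\|\zeta\|_2\ge\tfrac12\|y^*\|_2\asymp N^{1/2-\beta},\qquad|(D\zeta)_0|\asymp|(D\zeta)_N|\asymp N^{2-2\beta}.\tag{8}$$
All other entries of $A\zeta$ vanish, so $\sigma_{\min}\lesssim N^{3/2-\beta}$. If the rows are reweighted and $w$ is the larger of the weights on rows $0$ and $N$, the same arguments give $\sigma_{\max}\gtrsim wN^2$ and $\sigma_{\min}\lesssim wN^{3/2-\beta}$.

**2. Lower bound on $\sigma_{\min}$.** Write $(Du)_i=\sum_mK_{im}\Delta_mu$. Within the band, $h_iK_{im}=K^0_{m-i}+O(1/d_i)$, where the uniform-grid coefficients $K_j^0$ sum to one. This includes the boundary rows, where $d_i=O(1)$. Summing over $1\le i\le n$ gives
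$$|u_n-u_0|\lesssim\sum_{i\ge1}h_i|(Du)_i|+\max_m|\Delta_mu|+\sum_m\frac{|\Delta_mu|}{d_m}.$$
Both $\max_mh_m^\beta$ and $\sum_mh_m^\beta/d_m$ are $O(N^{-\beta})$. By (5), each of the three terms is thus $\lesssim N^{-\beta}\sum_{i\ge1}h_i^{1-\beta}|(Du)_i|$. By (2),
$$\|u-u_0\|_\infty\lesssim N^{\beta-2}\|Du\|_*,\qquad\|f\|_*:=\sum_{i=0}^Nd_i^{1-\beta}|f_i|.\tag{9}$$
Since $\beta\ge2$, we have $\|f\|_*\lesssim\|f\|_2$. It follows that $\|u\|_2\lesssim N^{\beta-3/2}\|Au\|_2$. ∎

*Proof of Theorem 4.1(b).* Let $e_i=\hat u_i-v(x_i)$ and $\tau_i=(Dv)_i-v'(x_i)$. Then $e_0=0$ and $De=-\Pi\tau$, where $\Pi$ is the orthogonal projection onto the range of $D$.

**1. The projection.** By Theorem B.2(iii), the values $(Du)_1,\dots,(Du)_N$ can be prescribed freely. The range of $D$ is thus a hyperplane with a normal vector $\nu$ satisfying $\nu_0=1$. By (5),
$$|(Du)_0|\lesssim\sum_{i\ge1}d_i^{1-\beta}|(Du)_i|,$$
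so $|\nu_i|\lesssim d_i^{1-\beta}$. Consequently $\|\Pi f\|_*\le\|f\|_*+|\nu^\top f|\,\|\nu\|_*\lesssim\|f\|_*$.

**2. Upper bound.** The interpolation error formula gives $|\tau_i|=|\omega_{S_i}'(x_i)|\,|v^{(|S_i|)}(\xi_i)|/|S_i|!$ for some $\xi_i\in[x_{l_i},x_{r_i}]$. Hence
$$|\tau_0|,|\tau_N|\lesssim N^{-2k},\qquad|\tau_i|\lesssim N^{-2k}(d_i/N)^2\quad(0<i<N).$$
The indices $0<i<N$ contribute $O(N^{-2k-2}\sum_id_i^{3-\beta})$ to $\|\tau\|_*$. This is $O(N^{-2k})$ for $k=1$, and $o(N^{-2k})$ for $k\ge2$ because then $\beta>2$. Step 1 and (9) give $\mathrm{err}\lesssim N^{\beta-2-2k}$.

**3. Lower bound.** Let $k\ge2$. By Step 2, we may discard $\tau_1,\dots,\tau_{N-1}$ at a cost of $o(N^{\beta-2-2k})$ in the maximum norm of $e$. The symmetry of the grid and the hypothesis on $v$ give $\big||\tau_0|-|\tau_N|\big|\asymp N^{-2k}$.

The matrix $D$ anticommutes with reversal of the indices. The vectors in its range that are supported on $\{0,N\}$ form a line invariant under reversal. So $D\zeta=c(\delta_0\pm\delta_N)$, where $\delta_i$ is a coordinate vector and $|c|\asymp N^{2-2\beta}$ by (8).

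Split $\tau_0\delta_0+\tau_N\delta_N$ into its symmetric and antisymmetric parts. Each has norm $\gtrsim N^{-2k}$, and one is a multiple of $D\zeta$. The linear map $\tau\mapsto\Delta e$ commutes with reversal, so the images of the two parts are orthogonal. Therefore
$$\|\Delta e\|_2\gtrsim N^{-2k}|c|^{-1}\|y^*\|_2\asymp N^{1/2}N^{\beta-2-2k}.$$
Since $\|\Delta e\|_2\le2\sqrt N\,\|e\|_\infty$, the lower bound follows. ∎

### B.3 Proof of Theorem 4.2

Constants may now depend on $\alpha$. Write $X\approx Y$ if $N^{-C}\le X/Y\le N^C$. Put $W_i(j)=1/|\omega_{S_i}'(x_j)|$ and $L=\lceil\sqrt N\rceil$.

**Lemma B.4.** *We have $t_i\approx1$, and $\rho_ia_{im}\le N^C\rho_m$ for all $i,m$. If $i\ge1$ and $|i-m|\le L$, then $\rho_ia_{im}\approx\rho_ib_{im}\approx\rho_m$.*

*Proof.* **1. Size of the entries.** Suppose $m-1,m\in S_i$, and let $T$ be $S_i$ with at most two nodes repeated. Choose $c$ in the interior of cell $m$ with $\omega_T'(c)=0$. Since $\sum_{j\in T}(x_j-c)^{-1}=0$, the point $c$ is at distance at least $h_m/|T|$ from every node.

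The divided difference $H_m[T]$ is the sum of the residues of $1/\omega_T$ to the right of $c$. Hence
$$J_m(T)=\frac1{2\pi|\omega_T(c)|}\left|\int_{\mathbb R}\prod_{j\in T}\Big(1-\frac{\mathrm iw}{x_j-c}\Big)^{-1}dw\right|=\frac{p(0)}{|\omega_T(c)|}.$$
Here, by Fourier inversion, $p$ is the density of $\sum_{j\in T}X_j/(x_j-c)$ for independent standard exponential variables $X_j$. This density is log-concave, with mean zero and variance $\sum_j(x_j-c)^{-2}\approx1$. A log-concave density on $\mathbb R$ with mean zero and variance one takes a value in $[1/8,1]$ at zero [16, Lemma 5.5]. So $p(0)\approx1$.

By (2), $\log(|c-x_j|/|x_m-x_j|)=O(1/|j-m|)$ for $j\notin\{m-1,m\}$, and these terms sum to $O(\log N)$. The same holds with $x_{m-1}$ in place of $x_m$. Thus $J_m(T)\approx W_i(m)\approx W_i(m-1)$, which gives
$$t_i\approx1,\qquad a_{im}\approx W_i(m)/W_i(i),\qquad b_{im}\approx W_i(m)/W_i(i).$$

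**2. Upper bound.** By Theorem B.2(i), the sequence $i\mapsto\rho_ia_{im}$ is largest at $i=m-1$ or $i=m$. By Step 1, it is $\approx\rho_m$ at both.

**3. Near the diagonal.** We have $\rho_n/\rho_{n-1}=W_n(n)/W_n(n-1)$. If $|n-i|\le L$, then $S_n$ and $S_i$ differ in at most $2L$ nodes, each at index distance at least $k-L$ from $n$. By (2), each such node changes the logarithm of this ratio by $O(1/N)$. Hence
$$\rho_n/\rho_{n-1}=e^{O(L/N)}\,W_i(n)/W_i(n-1).$$
Multiplying at most $L$ such relations gives $\rho_i/\rho_m\asymp W_i(i)/W_i(m)$. Step 1 completes the proof. ∎

*Proof of Theorem 4.2.* **1. Reduction of $\sigma_{\min}$ to $\rho$.** Given $u$, put $R=\sum_n\rho_n|(Du)_n|$ and $Z_i=\max_{m>i}\rho_m|y_m|$, with $Z_N=0$. Theorem B.2(ii) gives
$$\sum_{m\le i}\rho_ia_{im}|y_m|\le\sum_{m>i}\rho_ia_{im}|y_m|+2R.$$
By Lemma B.4, $Z_{\max(i-L,0)}\le N^C(Z_i+R)$. After $O(\sqrt N)$ iterations, $Z_0\le e^{C\sqrt N\log N}R$.

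For the opposite bound, Theorem B.2(i), (iv) and Lemma B.4 give $\rho_my_m^*\le N^C\rho_iy_i^*$ whenever $|i-m|\le L$. After scaling, $\rho_my_m^*=e^{O(\sqrt N\log N)}$ for all $m$. The only nonzero entries of $A\zeta$ are in rows $i\in\{0,N\}$, and Lemma B.4 bounds them by $e^{C\sqrt N\log N}/\rho_i$. Combining the two arguments,
$$e^{-C\sqrt N\log N}\,\frac{\min(\rho_0,\rho_N)}{\min_i\rho_i}\le\frac1{\sigma_{\min}}\le e^{C\sqrt N\log N}\,\frac{\max_i\rho_i}{\min_i\rho_i}.\tag{10}$$

**2. The weights.** Let $s_n=\sin(n\pi/2N)$, so that $x_j-x_n=2s_{j+n}s_{j-n}$. For $S_i=\{l,\dots,r\}$ containing $j-1$ and $j$, with $2\le j<N$, telescoping gives
$$\frac{W_i(j-1)}{W_i(j)}=\frac{s_{j-l}\,s_{j+r}}{s_{j+l-1}\,s_{r-j+1}}\cdot\frac{s_{2j-2}}{s_{2j}}.$$
Products of the last factor over consecutive $j$ are $\approx1$, as are the omitted ratios for $j=1,N$. Put $\ell(\theta)=\max(0,\theta-\alpha)$, $r(\theta)=\min(1,\theta+\alpha)$ and
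$$\Gamma(\xi,\theta)=\log\frac{\langle\xi-\ell(\theta)\rangle\langle r(\theta)+\xi\rangle}{\langle\xi+\ell(\theta)\rangle\langle r(\theta)-\xi\rangle}.$$
Each of the four logarithms is piecewise monotone, with at most logarithmic singularities. Comparing sums with integrals therefore gives
$$\log\rho_i=-N\int_0^{i/N}\Gamma(\theta,\theta)\,d\theta+O(\log N),$$
$$\log\frac{W_i(j)}{W_i(i)}=N\int_{j/N}^{i/N}\Gamma(\xi,i/N)\,d\xi+O(\log N).$$

**3. The smallest singular value.** The function $\Gamma(\theta,\theta)$ is odd about $\theta=1/2$. On $[0,1/2]$ it equals
$$\begin{cases}\log\big(\langle2\theta+\alpha\rangle/\langle\alpha\rangle\big),&\theta\le\min(\alpha,1-\alpha),\\ \log\big(\langle2\theta+\alpha\rangle/\langle2\theta-\alpha\rangle\big),&\theta\ge\alpha,\\ 0,&\theta\ge1-\alpha,\end{cases}$$
and it is nonnegative there. Both ratios in (10) thus have logarithm $N\int_0^{1/2}\Gamma(\theta,\theta)\,d\theta+O(\log N)$. For $\alpha\le1/2$, the integral is
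$$\frac12\int_{1-\alpha}^{1+\alpha}\log\langle\xi\rangle\,d\xi-\alpha\log\langle\alpha\rangle.$$
For $\alpha\ge1/2$, it is $\frac12\int_\alpha^{2-\alpha}\log\langle\xi\rangle\,d\xi-(1-\alpha)\log\langle\alpha\rangle$. Since $\langle2-\xi\rangle=\langle\xi\rangle$, both equal $\Psi(\alpha)$.

**4. The largest singular value.** By (1) and (2), $\sigma_{\max}\approx\max_i\max_{j\in S_i}W_i(j)/W_i(i)$. By symmetry we may take $j\le i$. We must therefore maximize $\int_{\xi_0}^\theta\Gamma(\xi,\theta)\,d\xi$ over $\ell(\theta)\le\xi_0\le\theta\le1$.

- If $\theta\ge1-\alpha$, then $r(\theta)=1$ and $\Gamma\le0$.
- If $\alpha\le\theta\le1-\alpha$ and $0<w<\alpha$, then
$$\Gamma(\theta-w,\theta)=\log\frac{\langle\alpha-w\rangle\langle2\theta-w+\alpha\rangle}{\langle\alpha+w\rangle\langle2\theta-w-\alpha\rangle}.$$
This decreases in $\theta$ because $\log\langle\cdot\rangle$ is concave. So $\theta=\alpha$ is optimal in this range.
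- If $\theta\le\min(\alpha,1-\alpha)$, then $\ell(\theta)=0$ and $\Gamma\ge0$, so $\xi_0=0$ is optimal. The integral is $\big(\int_{\theta+\alpha}^{2\theta+\alpha}-\int_\alpha^{\theta+\alpha}\big)\log\langle\xi\rangle\,d\xi$. Its derivative in $\theta$ is $2\log(\langle2\theta+\alpha\rangle/\langle\theta+\alpha\rangle)$, which for $\theta>0$ has the sign of $2-2\alpha-3\theta$.

The maximum is attained at $\theta=\theta_*$ and equals $\Phi(\alpha)$. ∎

### B.4 Proof of Theorem 5.1

We use the compactness and near-uniformity facts from Appendix B.2.

**1. Absolute values.** By compactness, $b_{im}\ge\gamma a_{im}$ for some $\gamma=\gamma(k,V)>0$. So the numbers $t_i'=t_i/(1+\gamma)$ satisfy Theorem B.2(i) with $b=0$. In the interior of a uniform grid, biased stencils have $t_i=1$. Hence the bounded factors $t_i'h_i/h_{i-1}$ are at most $(1+\gamma)^{-1/2}$ at all but $O(1)$ indices. Theorem B.2(ii), applied with $t_i'$, gives
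$$\sum_{i\ge1}h_i(F|y|)_i^+\lesssim\sum_{i\ge1}h_i|(Du)_i|.\tag{11}$$

**2. Column sums.** Put $c_m^+=\sum_{i\ge m}h_ia_{im}$ and $c_m^-=\sum_{1\le i<m}h_ia_{im}$. In the interior of a uniform grid, centered stencils have $c_m^+=c_m^-$ by symmetry. By (∗), the extra node on the left does not increase $c_m^-$. It strictly increases $c_m^+$, because the new cell has positive weight.

There are thus constants $c,C>0$ such that $c_m^+\ge c$ and $c_m^-\le C$ for all $m$, and $c_m^+-c_m^-\ge c$ for all but $O(1)$ exceptional $m$.

Put $\mu_0=1$. Let $\mu_m=(1+C/c)\mu_{m-1}$ for exceptional $m$, and $\mu_m=\mu_{m-1}$ otherwise. This sequence is nondecreasing and bounded, and
$$\sum_{i\ge1}\mu_ih_i(F|y|)_i\ge\sum_m(\mu_mc_m^+-\mu_{m-1}c_m^-)|y_m|\ge c\sum_m|y_m|.$$
Together with (11), this proves the stability estimate.

**3. The CGL grid.** Since $h_i\lesssim1/N$, the estimate gives $\|u-u_0\|_\infty\lesssim N^{-1/2}\|Du\|_2$. Hence $\sigma_{\min}\gtrsim1$, and the constant vector gives $\sigma_{\min}\le\sqrt\lambda$. As for centered stencils, $\sigma_{\max}\asymp N^2$.

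The truncation error is $O(N^{-2k-1})$ in rows with a full stencil and $O(N^{-2k})$ in the $O(1)$ remaining rows. So $\|De\|_2\le\|\tau\|_2\lesssim N^{-2k}$. Since $e_0=0$, we obtain $\mathrm{err}\lesssim N^{-2k-1/2}$. ∎
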